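# A Short Proof of the Oracle Property for Additive Regression with Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ozabaci, Henderson and Su estimate an additive triangular system by two series regressions followed by local-linear smoothing. Their main theorem gives the estimated component of an endogenous regressor, and its gradient, the limit distribution and uniform rate of an oracle estimator. We give a short proof of this theorem and of the series expansion behind it. One identity replaces their nested decompositions, and one Cauchy–Schwarz bound gives both the pointwise and the uniform comparison with the oracle. The printed statement needs three corrections: a kernel constant, the position of a logarithm, and a bias remainder that can be dropped when $nh^5=O(1)$. We prove the corrected statement under their rate conditions, together with regularity, first-stage undersmoothing and error-moment conditions that their argument relies on without listing. General bases and unbounded conditional variances are allowed.

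**Keywords:** Additive Regression, Control Function, Generated Regressors, Oracle Property, Series Estimation

**JEL Classification Codes:** C14, C36

## 1 Introduction

In the triangular model of Newey et al. (1999), endogeneity is handled by including the reduced-form errors as regressors. Ozabaci, Henderson and Su (2013; hereafter OHS) make every equation of this model additive. They estimate the errors by series, fit the outcome equation by series, and re-estimate one component by local-linear regression. Their main result, Theorem 3.2, says that the two series stages have no first-order effect on the last stage.

The only proof of this theorem that we know is theirs. It splits each residual error into five pieces and the second-stage error into six. These are inserted into the kernel estimator, and the resulting terms are bounded separately, often after several further splittings.

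We keep the errors of the two series stages together. The feasible and oracle responses differ by $\psi_i'\theta$ plus a negligible remainder. Here $\psi_i$ is a vector of basis functions whose conditional mean given the smoothing variable is bounded in norm. The vector $\theta$ is a sample mean with variance $O(1/n)$ in every direction. Hence the function $t\mapsto E(\psi\mid X_1=t)'\theta$ has mean square $O(1/n)$ at each point, whatever the dimension of $\theta$. By the Cauchy–Schwarz inequality, its kernel average is $O_P(n^{-1/2})$ at a point and $O_P((nh)^{-1/2})$ uniformly. A single perturbation lemma accounts for evaluating the basis at estimated residuals.

The theorem is not correct exactly as printed, so what we prove is a corrected version. Section 3 identifies each correction and each added hypothesis, and shows where OHS rely on the latter. All numbering refers to their manuscript of June 2013.

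Section 2 sets out the model and the estimator. Section 3 contains the assumptions and theorems, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm sp}$ for the spectral norm. Dots denote derivatives. The constant $C$ does not depend on $n$ and may change from line to line, and $a\lesssim b$ means $a\le Cb$. For a symmetric matrix, $A\preceq c$ means $\lambda_{\max}(A)\le c$. The sample mean is $\mathbb E_n$, and $\|v\|_n^2=\mathbb E_nv^2$. We abbreviate "with probability approaching one" to w.p.a.1.

### 2.1 Model

Let $\mathbf X$ contain $d_x$ endogenous regressors. Let $\mathbf Z=(\mathbf Z_1',\mathbf Z_2')'$ contain $d_1$ included and $d_2$ excluded exogenous variables. Put $\mathbf W=(\mathbf X',\mathbf Z_1',\mathbf U')'$. The additive control-function model of OHS gives

$$
\begin{aligned}
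X_l&=m_l(\mathbf Z)+U_l, & m_l(\mathbf Z)&=\mu_l+\sum_{k=1}^{d_1+d_2}m_{l,k}(Z_k), & E(U_l\mid\mathbf Z)&=0,\\
Y&=\bar g(\mathbf W)+e, & \bar g(\mathbf W)&=\mu+\sum_{j=1}^{2d_x+d_1}g_j(W_j), & E(e\mid\mathbf X,\mathbf Z)&=0,
\end{aligned}
\tag{2.1}
$$

for $l=1,\dots,d_x$. We write $q_l=g_{d_x+d_1+l}$ for the component attached to $U_l$. The additive constants are normalized so that Assumption A2 below holds, and nothing else about the normalization is used.

The target is $\gamma_1(x)=[g_1(x),\dot g_1(x)]'$. Relabelling covers the other endogenous regressors.

### 2.2 Estimation

Let $p^k=(p_1,\dots,p_k)'$ be a vector of basis functions. The vector $P$ stacks a constant and $p^{\kappa_1}$ evaluated at each coordinate of $\mathbf Z$. The vector $\Phi=\Phi(\mathbf W)$ stacks a constant and $p^\kappa$ evaluated at each coordinate of $\mathbf W$. Let $S$ be the diagonal matrix that sets the $X_1$ block of $\Phi$ to zero and leaves the rest unchanged.

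1. Regress $X_l$ on $P$ to obtain coefficients $\tilde\alpha_l$ and residuals $\tilde U_l=X_l-P'\tilde\alpha_l$.
2. Regress $Y$ on $\tilde\Phi=\Phi(\mathbf X,\mathbf Z_1,\tilde{\mathbf U})$ to obtain $\tilde\beta$.
3. Let $\hat\gamma_1(x)$ be the local-linear fit of $\tilde Y_1=Y-\tilde\Phi'S\tilde\beta$ on $X_1$, with kernel $K$ and bandwidth $h$.

With $u=(X_1-x)/h$, $k_x=h^{-1}K(u)(1,u)'$ and $H=\operatorname{diag}(1,h)$, the last step is

$$
H\hat\gamma_1(x)=M_n(x)^{-1}\mathbb E_n[k_x\tilde Y_1],\qquad M_n(x)=\mathbb E_n[k_x\cdot(1,u)].
\tag{2.2}
$$

The oracle estimator $\bar\gamma_1(x)$ uses $Y_1=g_1(X_1)+e$ in place of $\tilde Y_1$.

The combination of a series pilot with a kernel step comes from Horowitz and Mammen (2004). Related oracle results with observed regressors are given by Horowitz et al. (2006), Wang and Yang (2007) and Gregory et al. (2021).

## 3 Asymptotic properties

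### 3.1 Assumptions

Let $\mathcal X_1$, $\mathcal U_l$ and $\mathcal W$ be the supports of $X_1$, $U_l$ and $\mathbf W$. Assumptions A1–A5 are the parts of the corresponding assumptions of OHS that we use.

**Assumption A1.** The observations are IID, and $(\mathbf W,\mathbf Z_2)$ has compact support.

**Assumption A2.**

(i) The eigenvalues of $Q_{PP}=E[PP']$ are bounded above and away from zero, and $E[PP'U_l^2]\preceq C$.

(ii) The eigenvalues of $Q_{\Phi\Phi}=E[\Phi\Phi']$ are bounded above and away from zero.

(iii) All $m_{l,k}$ and $g_j$ have Hölder smoothness $\gamma\ge2$.

(iv) There are coefficients with $m_{l,k}=p^{\kappa_1\prime}\alpha_{l,k}+O(\kappa_1^{-\gamma})$ uniformly on the support.

(v) There are coefficients with $g_j=p^{\kappa\prime}\beta_j+O(\kappa^{-\gamma})$ uniformly on the support. For the $q_l$, the first derivative of the error obeys the same bound.

(vi) On each $\mathcal U_l$ the basis is twice continuously differentiable, and $\|\partial^sp^\kappa\|\le\varsigma_{r\kappa}$ for $0\le s\le r\le2$.

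We collect the coefficients in (iv) and (v), with their intercepts, in $\alpha_l$ and $\beta$.

**Assumption A3.**

(i) Each coordinate of $\mathbf W$ has a density bounded above and away from zero on its support. Any two coordinates have a bounded joint density.

(ii) $E[p^{\kappa_1}(Z_k)p^{\kappa_1}(Z_k)'e^2]\preceq C$ for every $k$.

**Assumption A4.** $K$ is a bounded symmetric density that is Lipschitz on its support $[-c_K,c_K]$.

**Assumption A5.** Define
$$
\nu_{1n}=\sqrt{\kappa_1/n}+\kappa_1^{-\gamma},\qquad \nu_n=\sqrt{\kappa/n}+\kappa^{-\gamma},\qquad
\tau_n=(\kappa^{1/2}\varsigma_{0\kappa}+\varsigma_{1\kappa})\nu_{1n}+\varsigma_{0\kappa}\varsigma_{2\kappa}\nu_{1n}^2 .
$$

(i) $\kappa_1\le\kappa$, $\kappa_1\to\infty$, $\kappa^3/n\to0$ and $\tau_n=O(1)$.

(ii) $h\to0$, $nh^3\log n\to\infty$, $nh\kappa^{-2\gamma}\to0$, $\tau_n\nu_{1n}=o((nh)^{-1/2})$, and
$$
\big[h^{1/2}\varsigma_{1\kappa}(1+n^{1/2}\kappa_1^{-\gamma})+\varsigma_{2\kappa}(nh)^{1/2}\nu_{1n}^2\big](\nu_n+\nu_{1n})\to0 .
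$$

The argument of OHS also relies on the following conditions.

**Assumption A6.**

(i) The support of each regressor is an interval. The parts of A2(iii), (v) and (vi) that concern $U_l$ hold on an interval containing $\mathcal U_l$ and, w.p.a.1, all the $\tilde U_{li}$. This interval may depend on $n$.

(ii) $\|P\|+\|\Phi\|\le C\zeta$ on the support, where $\zeta=\max_l\sup_{\mathcal U_l}\|p^\kappa\|$ is the least value of $\varsigma_{0\kappa}$ allowed by A2(vi).

(iii) A3(i) holds for $(\mathbf W,\mathbf Z_2)$.

(iv) $E[\Phi\Phi'e^2]\preceq C$.

(v) $nh\kappa_1^{-2\gamma}\to0$.

These conditions enter their proof as follows.

- Part (i) underlies the Taylor expansions between $U_{li}$ and $\tilde U_{li}$ in their Lemma A.3 and Theorem 3.1.
- Part (ii) is the use of A2(vi) for regressors other than $\mathbf U$ in their Lemmas A.1(i) and A.3(ii).
- Part (iii) is what permits their Lemma A.6 to treat $\mathbf Z_2$ in the same way as $\mathbf Z_1$.
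- Part (iv) is listed by them only for the uniform rate. Their proof of normality also uses it, in Lemma A.5(i) and in the variance of $B_{nl,11}$.
- Part (v) is used in their bound on $B_{nl,3k4}$. It is already part of A5 under their recommended choice $\kappa_1=\kappa$.

For the oracle estimator itself, OHS appeal to standard local-linear theory (Masry, 1996; Hansen, 2008). That theory needs conditions on the errors, and we use the following. Let $\sigma^2(x)=E(e^2\mid X_1=x)$ and let $f_{X_1}$ be the density of $X_1$.

**Assumption A7.**

(i) The point $x_1$ is interior to $\mathcal X_1$, $\ddot g_1(x_1)$ exists, and $f_{X_1}$ and $\sigma^2$ are continuous at $x_1$. For some $s>2$, $E(|e|^s\mid X_1=x)$ is bounded near $x_1$.

(ii) The function $\sigma^2(x)$ is bounded, and $E|e|^s<\infty$ for some $s>2$ with $n^{2/s}\log n=O(nh)$.

Under A5, any $s>3$ meets the last requirement. The conditional variance of $e$ given all the regressors may be unbounded.

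Our A3(i) is weaker than the original, which bounds the pair densities away from zero and takes $\mathcal W$ to be a product set. That requirement cannot hold literally. If $(X_l,U_l)$ had a positive density on a rectangle, then $m_l(\mathbf Z)=X_l-U_l$ would exceed the largest value of $X_l$ with positive probability. On this event $U_l<0$, which contradicts $E(U_l\mid\mathbf Z)=0$.

The weaker form is compatible with the model. For example, take $Z$ uniform on $[-1,1]$, take $U$ given $Z$ uniform on $[-w,w]$ with $w=\min(1,3/2-|Z|)$, and set $X=Z+U$.

### 3.2 Theorems

Mammen et al. (2012) give a general theory of kernel regression on generated covariates, and Hahn et al. (2018) treat two-step sieve estimators. Wu et al. (2026) study bias corrections for estimated covariates. Our proofs do not rely on these results or on any lemma of OHS. Put

$$
\rho_n=\min\{\tau_n,\kappa^{-1/4}\},\qquad r_n=\tau_n\nu_{1n}+\rho_n\sqrt{\kappa/n}.
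$$

**Theorem 3.1.** *Under A1–A3, A5(i) and A6(i)–(iv):*

*(i)* $\displaystyle \tilde\beta-\beta=Q_{\Phi\Phi}^{-1}\,\mathbb E_n\Big[\Phi\Big\{e+\bar g(\mathbf W)-\Phi'\beta-\sum_l\dot q_l(U_l)(\tilde U_l-U_l)\Big\}\Big]+R_n$, *where* $\|R_n\|=O_P(r_n)$;

*(ii)* $\|\tilde\beta-\beta\|=O_P(\nu_n+\nu_{1n})$;

*(iii)* $\sup_{\mathbf w\in\mathcal W}|\Phi(\mathbf w)'\tilde\beta-\bar g(\mathbf w)|=O_P[\varsigma_{0\kappa}(\nu_n+\nu_{1n})]$.

Since $r_n\le\tau_n(\nu_n+\nu_{1n})$, this gives every conclusion of Theorem 3.1 of OHS.

For the main theorem, let $\upsilon_{ij}=\int v^iK(v)^j\,dv$ and

$$
b_1(x)=\begin{pmatrix}\tfrac12\upsilon_{21}h^2\ddot g_1(x)\\0\end{pmatrix},\qquad
\Omega_1(x)=\frac{\sigma^2(x)}{f_{X_1}(x)}\begin{pmatrix}\upsilon_{02}&0\\0&\upsilon_{22}/\upsilon_{21}^2\end{pmatrix}.
$$

**Theorem 3.2.** *Let A1–A6 hold.*

*(i) (Normality) Under A7(i),*
$$
\sqrt{nh}\,\big\{H[\hat\gamma_1(x_1)-\gamma_1(x_1)-b_1(x_1)]+o_P(h^2)\big\}\xrightarrow{D}N(0,\Omega_1(x_1)).
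$$
*In particular, the $o_P(h^2)$ term can be deleted if $nh^5=O(1)$.*

*(ii) (Uniform consistency) Under A7(ii),*
$$
\sup_{x\in\mathcal X_1}\|H[\hat\gamma_1(x)-\gamma_1(x)]\|=O_P\big((nh/\log n)^{-1/2}+h^2\big).
$$

*(iii) (Oracle equivalence) If $nh^7=O(1)$ or $\tau_n\nu_n=o((nh)^{-1/2})$, then for each $x\in\mathcal X_1$,*
$$
\sqrt{nh}\,H[\hat\gamma_1(x)-\bar\gamma_1(x)]\xrightarrow{P}0.
$$

Parts (i) and (ii) differ from the printed conclusions in three places. Each correction is needed already for the oracle estimator.

1. The first diagonal entry of $\Omega_1$ requires the factor $\upsilon_{02}$.
2. The printed rate has $(nh\log n)^{-1/2}$ in place of $(nh/\log n)^{-1/2}$. This contradicts (i) when $nh^5\to0$ and $\sigma^2(x_1)>0$.
3. A5 permits bandwidths for which the bias remainder matters. If $g_1(x)-g_1(x_1)=(x-x_1)^3$ near $x_1$, then $b_1(x_1)=0$, yet the scaled gradient has bias of order $h^3$. The $o_P(h^2)$ term can then be deleted only if $nh^7\to0$.

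Under either condition in (iii), the $o_P(h^2)$ term can be deleted for $\hat\gamma_1$ exactly when it can be deleted for the oracle. The second condition follows from A5 when $\kappa=O(\kappa_1)$. It is also what OHS need in order to bound their term $B_{nl,4}$ by their Theorem 3.1. Parts (i) and (ii) use neither this condition nor the displayed condition in A5(ii).

Several ingredients of the proof are borrowed. The form of the expansion in Theorem 3.1 is due to OHS. Horowitz and Mammen (2004) observed that kernel averages of the other regressors' basis functions are bounded in norm. Matrix concentration was applied to series regression by Belloni et al. (2015) and Chen and Christensen (2015). Bounding difference quotients by a maximal function is a device from Sobolev space theory (see Hajłasz, 1996). Summation by parts and truncation for kernel estimators follow Nadaraya (1965) and Mack and Silverman (1982).

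## 4 Conclusion

Under Assumptions A1–A7, the corrected theorem of OHS rests on two facts. The leading series error has variance $O(1/n)$ in every direction, and the basis functions multiplying it have a conditional mean given $X_1$ that is bounded in norm. Estimating the control variables enlarges that error vector and adds one perturbation term.

The argument uses the fact that $X_1$ is not a first-stage regressor. We make no claim about the components attached to $\mathbf Z_1$ or $\mathbf U$, which lie outside the statement of the theorem.

# Appendix

## A Proof of the Results in Section 3

Write $\nu=\nu_{1n}$ and $\varsigma_r=\varsigma_{r\kappa}$. The assumptions of Theorem 3.1 hold throughout. Statements involving $h$ also use A4 and A5(ii). When an identity concerns individual observations, its $O_P$ terms are uniform in $i$. Stack the first-stage coefficients into $\alpha$ and $\tilde\alpha$, and define

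$$
\Delta_l=\tilde U_l-U_l,\qquad \delta=\nu+\sum_l|\Delta_l|,\qquad
\Psi=\big(\dot q_1(U_1)P',\dots,\dot q_{d_x}(U_{d_x})P'\big)',\qquad \psi=\begin{pmatrix}\Psi\\-S\Phi\end{pmatrix}.
$$

We first record some consequences of the assumptions. Let $f$ be a linear combination of the basis functions attached to one regressor $T$, with coefficient norm at most one. By A2(i)–(ii) and the lower density bound, $\int f^2\le C$ over the support of $T$. The bound on pair densities then gives $E[f(T)^2\mid T^*]\le C$ for any other regressor $T^*$. There are finitely many blocks and the $\dot q_l$ are bounded, so

$$
E(PP'\mid U_l)\preceq C,\qquad E(PP'\mid X_1)\preceq C,\qquad E(\psi\psi'\mid X_1)\preceq C.
\tag{A.1}
$$

On $\mathcal U_l$ we have $\sup|f|^3\le\inf|f|^3+3\int f^2|\dot f|\lesssim1+\varsigma_1$. Also $\kappa\lesssim\operatorname{tr}Q_{\Phi\Phi}\lesssim\zeta^2$. Together with $\tau_n=O(1)$, these give

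$$
\kappa^{3/2}\lesssim\zeta^3\lesssim\varsigma_1\lesssim\nu^{-1}\le\sqrt{n/\kappa_1},\qquad \zeta\nu+\varsigma_2\nu^2\lesssim\kappa^{-1/2}.
\tag{A.2}
$$

For $A,B\in\{P,\Phi,\Psi\}$ we have $E[\|A\|^2\|B\|^2]\lesssim\zeta^2\kappa$. Moreover $\zeta\sqrt{\kappa/n}$ is at most $\tau_n$, and it is $O(\kappa^{-1/2})$ by (A.2). Chebyshev's inequality therefore gives

$$
\|\mathbb E_n[AB']-E[AB']\|=O_P(\rho_n)=o_P(1).
\tag{A.3}
$$

We also use, without further comment, the Cauchy–Schwarz bound $\|\mathbb E_n[Vv]\|\le\|\mathbb E_n[VV']\|_{\rm sp}^{1/2}\|v\|_n$ for a vector $V$ and a scalar $v$.

**Lemma A.1.** *Let $T$ be $X_1$ or $U_l$. Let $V$ be a function of one observation, of dimension $O(n)$, with $\|V\|^2\lesssim n^{2/5}$ and $E(VV'\mid T)\preceq C$. Then w.p.a.1,*
$$
\mathbb E_n[VV'1\{T\in J\}]\preceq C|J|\quad\text{for all intervals } J \text{ of length } |J|\ge n^{-1/2}.
$$

**Proof.** We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If the $A_i$ are independent positive semidefinite $N\times N$ matrices with $A_i\preceq L$, and $t\ge6\lambda_{\max}(\sum EA_i)$, then $\Pr\{\lambda_{\max}(\sum A_i)\ge t\}\le N2^{-t/L}$.

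Cut the line into cells of length $n^{-1/2}$. Only $O(\sqrt n)$ of them meet the support of $T$. For each of these, take $A_i=V_iV_i'1\{T_i\in\text{cell}\}$ and $t=C\sqrt n$. The total failure probability is $O(n^{3/2})2^{-cn^{1/10}}\to0$ for some $c>0$. Finally, $J$ is covered by cells of total length at most $3|J|$. ∎

Since $\zeta^2\lesssim n^{1/3}$, the lemma applies to all three pairs in (A.1).

**Lemma A.2.** *Let $\theta_1$ stack the vectors $Q_{PP}^{-1}\mathbb E_n[PU_l]$. Then:*

*(i) $E[\theta_1\theta_1']\preceq C/n$, $\ \|\tilde\alpha-\alpha-\theta_1\|=O_P(\kappa_1^{-\gamma}+\tau_n\nu)$ and $\|\tilde\alpha-\alpha\|=O_P(\nu)$.*

*(ii) $\delta\le O_P(\nu)\|P\|$, and $\mathbb E_n[\delta^21\{T\in J\}]\le O_P(\nu^2)|J|$ uniformly over the $T$ and $J$ of Lemma A.1. In particular, $\|\delta\|_n=O_P(\nu)$.*

*(iii)* $\displaystyle(\Phi-\tilde\Phi)'\beta=-\sum_l\dot q_l(U_l)\Delta_l+O_P(\tau_n\nu)=\Psi'(\tilde\alpha-\alpha)+O_P(\kappa_1^{-\gamma}+\tau_n\nu)$.

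**Proof.** (i) The variance bound follows from A2(i) and $E(U_l\mid\mathbf Z)=0$. It implies $\|\theta_1\|=O_P(\sqrt{\kappa_1/n})$. By A2(iv),
$$
\tilde\alpha_l-\alpha_l=(\mathbb E_n[PP'])^{-1}\mathbb E_n[P\{U_l+O(\kappa_1^{-\gamma})\}].
$$
The other two claims now follow from (A.3).

(ii) We have
$$
\Delta_l=-P'(\tilde\alpha_l-\alpha_l)+O(\kappa_1^{-\gamma}).
\tag{A.4}
$$
Apply (i) and Lemma A.1, recalling that the first entry of $P$ is one.

(iii) Integrate the derivative approximation in A2(v) from $U_l$ to $\tilde U_l$. As $\dot q_l$ is Lipschitz, the first equality holds with error $O(\kappa^{-\gamma}\delta+\delta^2)=O(\delta^2)$. By (ii) and (A.2), $\delta^2=O_P(\zeta^2\nu^2)=O_P(\tau_n\nu)$. The second equality follows from (A.4). ∎

Define the local norm
$$
\|v\|_{\rm loc}=\sup_{|J|=h}h^{-1}\mathbb E_n[|v|1\{X_1\in J\}].
$$
It controls kernel averages, because $\sup_x\|\mathbb E_n[k_xv]\|\le C\|v\|_{\rm loc}$. By Lemma A.1 and Cauchy–Schwarz, w.p.a.1,

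$$
\|1\|_{\rm loc}\le C\quad\text{and}\quad\|\psi'c\|_{\rm loc}\le C\|c\|\ \text{ for all vectors } c.
\tag{A.5}
$$

**Lemma A.3.** *Uniformly over unit vectors $c$, both $\|(\tilde\Phi-\Phi)'c\|_n$ and $\|(\tilde\Phi-\Phi)'c\|_{\rm loc}$ are $O_P(\rho_n)$.*

**Proof.** It suffices to treat one block, that is, $f(\tilde U_l)-f(U_l)$ with $f=c'p^\kappa$ and $\|c\|\le1$. Write $|f(\tilde U_l)-f(U_l)|=\delta R$. Suppose that weights $w_i\ge0$ satisfy
$$
\mathbb E_n[w1\{|U_l-v|\le\nu\}]\le M\nu\quad\text{for every } v.
$$
We claim that, uniformly in $f$ and $w$,

$$
\nu^2\,\mathbb E_n[wR^2]\le M\,O_P(\rho_n^2).
\tag{A.6}
$$

The bound with $\tau_n^2$ in place of $\rho_n^2$ is immediate from $R\le\varsigma_1$ and $\mathbb E_nw\le CM$.

For the bound with $\kappa^{-1/2}$, let $\mathcal V$ be the smallest interval containing $\mathcal U_l$ and all the $\tilde U_{li}$. By Lemma A.2(ii), $\mathcal V\setminus\mathcal U_l$ has length $O_P(\zeta\nu)$. Integrating by parts on $\mathcal U_l$ and using (A.2),
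$$
\nu^2\int_{\mathcal V}\dot f^2\le\nu^2\big\{2\zeta\varsigma_1+C\varsigma_2+O_P(\zeta\nu)\varsigma_1^2\big\}=O_P(\kappa^{-1/2}).
$$
Let $F(v)=\sup_{t>0}(2t)^{-1}\int_{\mathcal V\cap[v-t,v+t]}|\dot f|$. The Hardy–Littlewood maximal inequality states that $\int_{\mathbb R}F^2\le C\int_{\mathcal V}\dot f^2$ (Stein, 1970, Chapter I, Theorem 1).

If $|U_{li}-v|\le\nu$, the segment from $U_{li}$ to $\tilde U_{li}$ lies in $[v-\delta_i,v+\delta_i]$, so $R_i\le2F(v)$. Averaging the square of this inequality over such $v$ gives
$$
\mathbb E_n[wR^2]\le\frac2\nu\int F(v)^2\,\mathbb E_n[w1\{|U_l-v|\le\nu\}]\,dv\le CM\int_{\mathcal V}\dot f^2 .
$$
This proves (A.6).

For the first norm, take $w=\delta^2$. Lemma A.2(ii) gives $M=O_P(\nu^2)$, and so $\|\delta R\|_n=O_P(\rho_n)$.

For the second norm, cover $\mathcal X_1$ by disjoint cells $J_m$ of length $h$ and take $w=h^{-1}1\{X_1\in J_m\}$. Lemma A.1 applies to $T=U_l$ and $V=h^{-1/2}(1\{X_1\in J_m\})_m$, because $X_1$ has a bounded conditional density given $U_l$ and $h^{-1}\lesssim n^{2/5}$. Thus $M=C$ works for all $m$ w.p.a.1. By Lemma A.2(ii) and (A.6),
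$$
\mathbb E_n[w\delta R]\le\big(\mathbb E_n[w\delta^2]\,\mathbb E_n[wR^2]\big)^{1/2}=O_P(\rho_n)
$$
uniformly in $m$. An interval of length $h$ meets a bounded number of cells. ∎

The maximal function serves only to cover the whole of A5, including $\tau_n\not\to0$ and $\kappa_1=o(\kappa)$. If $\kappa_1=\kappa$ and $\tau_n\to0$, one may omit that step and take $\rho_n=\tau_n$ throughout.

The next two lemmas concern ordinary kernel smoothing. For $j=0,\dots,3$, the function $K(u)u^j$ has bounded variation. Ordering the sample by $X_{1i}$ and summing by parts gives, for any vectors $v_i$,

$$
\sup_x\big\|\mathbb E_n[h^{-1}K(u)u^jv]\big\|\le\frac C{nh}\max_{|J|\le2c_Kh}\Big\|\sum_{i:X_{1i}\in J}v_i\Big\|.
\tag{A.7}
$$

**Lemma A.4.** *For any vector function $V$ of one observation and $j=0,\dots,3$,*
$$
\sup_x\big\|(\mathbb E_n-E)[h^{-1}K(u)u^jV]\big\|=O_P\big(h^{-1}\sqrt{E\|V\|^2/n}\big).
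$$

**Proof.** By symmetrization, the expected supremum is at most twice the expectation of the left side of (A.7) with $v_i=\pm V_i$, where the signs are independent and fair. Given the data, the partial sums of the $v_i$, in the order of the $X_{1i}$, form a martingale. Doob's inequality bounds their expected maximal squared norm by $4\sum_i\|V_i\|^2$. Each sum on the right of (A.7) is a difference of two such partial sums. ∎

**Lemma A.5.** *We have $\sup_{x\in\mathcal X_1}\|M_n(x)^{-1}\|=O_P(1)$. Under A7(i) and A7(ii) respectively, parts (i) and (ii) of Theorem 3.2 hold for the oracle estimator $\bar\gamma_1$.*

**Proof.** By Lemma A.4, $M_n-EM_n=o_P(1)$ uniformly. For small $h$, at least one half of each kernel window lies in $\mathcal X_1$, where $f_{X_1}$ is bounded below. Thus $EM_n(x)$ is uniformly positive definite, which proves the first claim. Next,
$$
H[\bar\gamma_1(x)-\gamma_1(x)]=M_n(x)^{-1}\mathbb E_n[k_x(e+t_x)],\qquad t_x=g_1(X_1)-g_1(x)-\dot g_1(x)(X_1-x).
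$$

At $x=x_1$ we have
$$
M_n\xrightarrow{P}f_{X_1}(x_1)\operatorname{diag}(1,\upsilon_{21}),\qquad \mathbb E_n[k_xu^2]\xrightarrow{P}f_{X_1}(x_1)(\upsilon_{21},0)'.
$$
On the kernel window, $t_x=\frac12h^2\ddot g_1(x_1)u^2+o(h^2)$, so $t_x$ contributes $b_1(x_1)+o_P(h^2)$. The vector $\sqrt{nh}\,\mathbb E_n[k_xe]$ is a sum of independent centered terms. Its variance tends to $f_{X_1}(x_1)\sigma^2(x_1)\operatorname{diag}(\upsilon_{02},\upsilon_{22})$, and the $s$th absolute moments of its terms sum to $O((nh)^{1-s/2})$. Lyapunov's theorem gives (i).

For (ii), $t_x$ contributes $O_P(h^2)$ uniformly. Put $L=\sqrt{nh/\log n}$. By A7(ii), $\max_i|e_i|\le L$ w.p.a.1, so we may replace $e_i$ by $e_i1\{|e_i|\le L\}$.

Condition on the $X_{1i}$. The intervals in (A.7) determine at most $n^2$ nonempty index sets, each of size at most $Cnh$ w.p.a.1. The truncated errors have means $O(1/L)$ and bounded variances. By Bernstein's inequality, for large $C$ each sum exceeds $C\sqrt{nh\log n}$ in absolute value with probability at most $2n^{-3}$. A union bound and (A.7) finish the proof. ∎

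**Proof of Theorem 3.1.** Let $\tilde Q=\mathbb E_n[\tilde\Phi\tilde\Phi']$. Lemma A.3 and (A.3) give
$$
\|\tilde Q-Q_{\Phi\Phi}\|_{\rm sp}=O_P(\rho_n)=o_P(1).
$$
The normal equations are $\tilde Q(\tilde\beta-\beta)=\mathbb E_n[\tilde\Phi y]$, where
$$
y=Y-\tilde\Phi'\beta=e+\{\bar g(\mathbf W)-\Phi'\beta\}+(\Phi-\tilde\Phi)'\beta .
$$

We first replace $\tilde\Phi$ by $\Phi$ on the right side. By A2(v) and Lemma A.2, $\|y-e\|_n=O_P(\nu)$. Lemma A.3 then gives $\|\mathbb E_n[(\tilde\Phi-\Phi)(y-e)]\|=O_P(\tau_n\nu)$.

Conditionally on all the $(\mathbf X_i,\mathbf Z_i)$, the $\Phi_i$ and $\tilde\Phi_i$ are fixed, and the $e_i$ are independent and centered. Call their conditional variances $\sigma_i^2$. The conditional mean of $\|\mathbb E_n[(\tilde\Phi-\Phi)e]\|^2$ is w.p.a.1 at most
$$
\frac{\varsigma_1^2}{n^2}\sum_i\sigma_i^2\delta_i^2\le\frac{O_P(\varsigma_1^2\nu^2)}{n^2}\sum_i\sigma_i^2\|P_i\|^2=O_P(\tau_n^2\kappa_1/n)=O_P(\tau_n^2\nu^2),
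$$
by Lemma A.2(ii), A3(ii) and $Ee^2<\infty$. Consequently
$$
\tilde Q(\tilde\beta-\beta)=\mathbb E_n[\Phi y]+O_P(\tau_n\nu).
$$

By A6(iv), the right side has norm $O_P(\sqrt{\kappa/n}+\nu)$, which proves (ii). Replacing $\tilde Q$ by $Q_{\Phi\Phi}$ now gives

$$
\tilde\beta-\beta=Q_{\Phi\Phi}^{-1}\mathbb E_n[\Phi y]+O_P(r_n).
\tag{A.8}
$$

Part (i) follows from the first equality in Lemma A.2(iii). Part (iii) follows from (ii), A2(v) and A6(ii). ∎

**Proof of Theorem 3.2.** Put $s_n=\kappa_1^{-\gamma}+r_n$ and
$$
\theta=\begin{pmatrix}\theta_1\\\theta_2\end{pmatrix},\qquad\theta_2=Q_{\Phi\Phi}^{-1}\big\{\mathbb E_n[\Phi e]+E[\Phi\Psi']\theta_1\big\}.
$$
Lemma A.2(iii) gives $y=e+\Psi'(\tilde\alpha-\alpha)+O_P(s_n)$. Also $\|E[\Phi\Psi']\|_{\rm sp}\le C$ by Cauchy–Schwarz. Hence (A.8), (A.3), Lemma A.2(i) and A6(iv) yield

$$
\left\|\begin{pmatrix}\tilde\alpha-\alpha\\\tilde\beta-\beta\end{pmatrix}-\theta\right\|=O_P(s_n),\qquad E[\theta\theta']\preceq C/n.
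\tag{A.9}
$$

Since $S(\tilde\Phi-\Phi)=\tilde\Phi-\Phi$, the feasible and oracle responses satisfy
$$
\tilde Y_1-Y_1=(\Phi-\tilde\Phi)'\beta-\Phi'S(\tilde\beta-\beta)-(\tilde\Phi-\Phi)'(\tilde\beta-\beta)+O(\kappa^{-\gamma}).
$$
By Lemma A.2(iii), (A.9) and (A.5), the first two terms together differ from $\psi'\theta$ by $O_P(s_n)$ in the local norm. By Lemma A.3 and Theorem 3.1(ii), the third term has local norm $O_P(r_n)$. Thus
$$
\|\tilde Y_1-Y_1-\psi'\theta\|_{\rm loc}=O_P(s_n).
$$

Now apply Lemma A.4 with $V=\psi$. Because $E\|\psi\|^2\lesssim\kappa$ and $\|\theta\|=O_P(\sqrt{\kappa/n})$, equation (2.2) gives, uniformly in $x\in\mathcal X_1$,

$$
M_n(x)H[\hat\gamma_1(x)-\bar\gamma_1(x)]=E[k_x\psi']\,\theta+O_P\Big(s_n+\frac\kappa{nh}\Big).
\tag{A.10}
$$

*The leading term.* Let $\eta(t)=E(\psi\mid X_1=t)$. By (A.1) and Jensen's inequality, $\|\eta(t)\|\le C$. Hence (A.9) gives $E[(\eta(t)'\theta)^2]\le C/n$. By Cauchy–Schwarz,
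$$
\|E[k_x\psi']\,\theta\|^2\le\frac Ch\int_{\mathcal X_1\cap[x-c_Kh,\,x+c_Kh]}(\eta(t)'\theta)^2\,dt .
$$
For fixed $x$, the right side has expectation $O(1/n)$. Extending the integral to all of $\mathcal X_1$ gives a bound that is free of $x$ and has expectation $O(1/(nh))$. The leading term is therefore $O_P(n^{-1/2})$ at each point and $O_P((nh)^{-1/2})$ uniformly.

*The remainder.* By A6(v) and A5(ii), $\kappa_1^{-\gamma}+\tau_n\nu=o((nh)^{-1/2})$. In particular, $\kappa_1$ grows at least as fast as a power of $n$. By (A.2), $\kappa^6/(nh)^3\lesssim1/(\kappa_1^2nh^3)\to0$, so $\kappa/(nh)=o((nh)^{-1/2})$ as well.

With the bound on $M_n^{-1}$ from Lemma A.5, equation (A.10) becomes

$$
\begin{aligned}
\|H[\hat\gamma_1(x)-\bar\gamma_1(x)]\|&=o_P((nh)^{-1/2})+O_P\big(\rho_n\sqrt{\kappa/n}\big)\quad\text{for each } x,\\
\sup_{x\in\mathcal X_1}\|H[\hat\gamma_1(x)-\bar\gamma_1(x)]\|&=O_P\big((nh)^{-1/2}+\rho_n\sqrt{\kappa/n}\big).
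\end{aligned}
\tag{A.11}
$$

Since $\kappa^3/n\to0$, we have $\rho_n\sqrt{\kappa/n}\le\kappa^{1/4}n^{-1/2}=o(n^{-5/12})$. On the other hand, $(nh)^{-1/2}+h^2\ge n^{-2/5}$ for every $h$. Parts (i) and (ii) follow from (A.11) and Lemma A.5.

Part (iii) follows from (A.11) once $h\kappa\rho_n^2\to0$. This is immediate if $\tau_n\nu_n=o((nh)^{-1/2})$. Suppose instead that $nh^7=O(1)$. The displayed condition in A5(ii) implies $h\varsigma_1^2\kappa/n\to0$, and hence $h\kappa^4/n\to0$ by (A.2). Then
$$
(h\kappa\rho_n^2)^8\le h^8\kappa^4=(nh^7)(h\kappa^4/n)\to0 .\qquad∎
$$
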